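# CONVERGENCE, RATES AND LIMIT LAWS FOR LAGRANGIAN STOCHASTIC APPROXIMATION WITH SIGN-DRIVEN MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Lagrangian stochastic approximation in which each multiplier is driven by the sign of its constraint, rather than by the value. The constraints are evaluated without noise. For strongly convex programs with a Kuhn–Tucker point, the iterates converge w.p.1.

Let $\varepsilon_n$ be the usual normalization. At a nondegenerate solution, under a curvature condition and with sub-Gaussian martingale noise, the error of the iterates is $O(\varepsilon_n\sqrt{\log n})$, and that of the multipliers is of the order of the square root of this. Both orders are exact for gains $n^{-\alpha}$, $\alpha<1$. If two or more multipliers are active, the noise is required to be i.i.d. with a regular density.

With one active multiplier, which may serve the maximum of any number of constraints, we obtain the limit law. It is not Gaussian. The procedure oscillates, and the energy of the oscillation tends to a radial Ornstein–Uhlenbeck process of dimension $3/2$. The limiting probability of feasibility can be set to any value in $(0,1)$ by the ratio of two step lengths. With equal step lengths and suitable gains, the arithmetic means are asymptotically normal at the full rate. The one-multiplier results also cover multipliers updated by Adam without its stabilizing constant.

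## 1. Introduction

The Lagrangian method of stochastic approximation (SA) moves the parameter along a noisy gradient of the Lagrangian, and moves each multiplier in proportion to its constraint. Convergence was proved by Kushner and Sanvicente [2]. In [1, Part II], Kushner showed that the two errors, under a common normalization, tend to a linear diffusion, and he asked whether the oscillations could be exploited by smoothing. The later theory of efficient procedures, with or without constraints, also has Gaussian limits; see [3]–[7].

In [1, Part III, Section 3], Kushner and Lakshmivarahan tried replacing the constraint by its sign. The iterates often improved, but the multipliers oscillated so widely that their convergence was in doubt. The theory of this rule was left open. Sign rules have since been used for one-bit pricing [8] and for load balancing in large neural networks [9]. The analyses [8], [10] solve the primal problem exactly at each step, which removes the oscillation. We know of no convergence or rate theorem for the rule of [1].

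Here we prove convergence and find the exact rates, under the conditions of Sections 3 and 4. For one active multiplier we also give the limit law and the effect of smoothing. The dynamics are discontinuous at the solution, so there is nothing to linearize. Instead, a fast Hamiltonian motion appears, whose energy is fed by the noise at each crossing of the boundary.

Several ingredients have precedents. The noise-free system is a relay system of relative degree two. For one relay, its local stability and the decay of its chattering are treated in [13], [14]. Noise in first order sliding is treated in [15]. The Liapunov function of Section 3 adapts one of Feijer and Paganini [16]. The time reversal in Section 6 is in the spirit of Lyons and Zheng [17]. For smooth diffusions, averaging over Hamiltonian orbits is classical [18].

The algorithm is defined in Section 2, and convergence is proved in Section 3. The main theorems are stated in Section 4 and proved in Sections 5 to 8.

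## 2. The Algorithm. Formulation

We minimize $f(x)$, $x\in R^r$, subject to $q_i(x)\le0$, $i\le s$. Let $L(x,\lambda)=f(x)+\lambda'q(x)$. A subscript $x$ denotes a gradient or subgradient. With coordinatewise truncation, the algorithm is

$$X_{n+1}=\big[X_n-a_n\big(L_x(X_n,\lambda_n)+B_n+\xi_n/c_n\big)\big]_{-M}^{M},\qquad \lambda_{n+1}=[\lambda_n+a_n\psi_n]_0^M. \tag{2.1}$$

Here $B_n$ is a bias, $\xi_n$ is the noise and $c_n$ is the finite difference interval. If unbiased gradients are observed, then $c_n=1$ and $B_n=0$.

The *sign rule* is $\psi_n=\phi(q(X_n))$, where, for positive constants $b^i_\pm$,

$$\phi^i(y)=b^i_+\ \text{ if } y^i>0,\qquad \phi^i(y)=-b^i_-\ \text{ if } y^i\le0. \tag{2.2}$$

The rule of [1] has $b_+^i=b_-^i$. We also allow rules close to (2.2). The main example is *Adam* [12] without its stabilizing constant. For $k_1\ge 0$ and $k_1^2<k_2<1$, and with $0/0=0$, it is

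$$\psi^i_n=b^i\,\frac{(1-k_1)\sum_{j\le n}k_1^{\,n-j}q_i(X_j)}{\big[(1-k_2)\sum_{j\le n}k_2^{\,n-j}q_i^2(X_j)\big]^{1/2}}. \tag{2.3}$$

Let $t_n=\sum_{j<n}a_j$ and $\Delta X_n=X_{n+1}-X_n$. A *window* is an index interval $[m,n]$ of length $t=t_n-t_m\le1$. A sum without limits runs over $m\le j<n$.

## 3. Convergence

Assume the following.

**(A3.1)** $f$ is $C^1$ and strongly convex, and the $q_i$ are finite and convex. There is a Kuhn–Tucker pair $(\theta,\bar\lambda)$ with $|\theta^i|<M$ and $\bar\lambda^i<M$.

**(A3.2)** $0<a_n\to0$ and $t_n\to\infty$. W.p.1, $\sum a_j(B_j+\xi_j/c_j)\to0$ uniformly over windows as $m\to\infty$.

**(A3.3)** $\{\psi_n\}$ is bounded, and $[\psi^i_n-\phi^i(q_i(X_n))]\,q_i(X_n)\to0$ w.p.1. In this section only, $\phi^i$ may be any locally bounded function, continuous off $0$, with $y\phi^i(y)>0$ for $y\ne0$.

**Theorem 3.1.** *Under (A3.1) to (A3.3), w.p.1, $X_n\to\theta$ and $\lambda_n$ tends to the set of Kuhn–Tucker multipliers.*

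**Proof.** 1°. Interpolate on the time scale $t_n$ and shift to the left, as in [1, Part I]. The standard compactness argument for truncated algorithms [3, Chapters 5, 6] applies. Every sequence of shifts has a subsequence converging locally uniformly on $(-\infty,\infty)$ to a bounded Lipschitz pair $(x,\lambda)$. With $y=q(x)$ and $N(x)$ the normal cone of the box, the pair has two properties.

(a) $-\dot x\in\partial_xL(x,\lambda)+N(x)$ a.e.

(b) On an interval where $y^i\neq0$, $\dot\lambda^i=\phi^i(y^i)$ until $\lambda^i$ is stopped by the truncation, after which it is constant.

The set of such limits is closed under shifts and locally uniform limits.

2°. Let $c$ be the modulus of convexity of $f$, and let $\Delta_\eta$ denote an increment over $[t,t+\eta]$. Adding the subgradient inequalities at the two times gives

$$\tfrac12\tfrac{d}{dt}|\Delta_\eta x|^2\le-c|\Delta_\eta x|^2-(\Delta_\eta\lambda)'\Delta_\eta y.$$

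Integrate between points of differentiability $\tau<\tau'$, divide by $\eta^2$, and let $\eta\to0$:

$$c\int_\tau^{\tau'}|\dot x|^2dt\le\tfrac12|\dot x(\tau)|^2-\int_\tau^{\tau'}\dot\lambda'\dot y\,dt.$$

Let $\rho^i(y)=\int_0^y\phi^i\ge0$. We have $\dot y^i=0$ a.e. on $\{y^i=0\}$. By (b), the integral of $\dot\lambda^i\dot y^i$ over an excursion of $y^i$ from $0$ is an increment of $\rho^i(y^i)$, taken from the start of the excursion. It is nonnegative, except possibly for the excursion in progress at $\tau$. Hence

$$c\int_\tau^\infty|\dot x|^2dt\le\tfrac12|\dot x(\tau)|^2+\sum_i\rho^i(y^i(\tau)), \tag{3.1}$$

where any $i$ with $\lambda^i(\tau)=0$ and $y^i(\tau)<0$ may be omitted. In particular, $\dot x\in L^2(-\infty,\infty)$.

3°. Choose $\tau_k\to-\infty$ so that $\dot x(\tau_k)\to0$ and the shifts by $\tau_k$ converge. Their limit has a constant first component $x^*$. By (b), its $\lambda^i$ is identically $M$ if $q_i(x^*)>0$, and identically $0$ if $q_i(x^*)<0$. So $x^*$ is part of a saddle point of $L$ on the product of the boxes, and $x^*=\theta$.

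If $q_i(\theta)=0$, then $\rho^i(y^i(\tau_k))\to0$. If $q_i(\theta)<0$, then $\lambda^i(\tau_k)=0$ for large $k$, by (b). Thus (3.1) gives $x\equiv\theta$, and (a), (b) show that $\lambda(t)$ is a multiplier. Q.E.D.

## 4. Rates and Limit Laws. Theorem Statements

Let $a_n=An^{-\alpha}$ and $c_n=c_1n^{-\gamma}$, where $0\le2\gamma<\alpha\le1$. Define

$$\varepsilon_n=\sqrt{a_n}/c_n,\qquad \chi_n=\varepsilon_n\sqrt{\log n},\qquad D_n=\varepsilon_n^2\log^2n.$$

Let $\delta=(\frac12-\gamma)/A$ if $\alpha=1$, and $\delta=0$ otherwise. From now on $\phi$ is (2.2).

**(A4.1)** $(X_n,\lambda_n)\to(\theta,\bar\lambda)$ w.p.1, a Kuhn–Tucker pair with $|\theta^i|<M$. Inactive constraints, whose multipliers eventually vanish, are discarded. There remain $s\ge1$ constraints, with $0<\bar\lambda^i<M$.

**(A4.2)** Near $\theta$, $f$ is $C^3$ and one of the following holds.

*Case I.* The $q_i$ are $C^3$, with linearly independent gradients. Let $Q=[q_{1,x}(\theta),\dots,q_{s,x}(\theta)]$, $H=L_{xx}(\theta,\bar\lambda)$ and $P_0=I$.

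*Case II.* $s=1$ and $q=\max_l q^{(l)}$, for finitely many $C^3$ functions which vanish at $\theta$ and have linearly independent gradients there. The algorithm uses the gradient of a maximizing piece. There are $\bar\lambda^{(l)}>0$, with sum $\bar\lambda$, such that $L^0=f+\sum_l\bar\lambda^{(l)}q^{(l)}$ is stationary at $\theta$. Let $P_0$ project onto the tangent space at $\theta$ of the surface $\mathcal M$ on which the pieces are equal. Let $Q=P_0q^{(1)}_x(\theta)$ and $H=P_0L^0_{xx}(\theta)P_0$.

In both cases, let $P$ project onto $\{v:P_0v=v,\ Q'v=0\}$. Let $h$ and $h_T$ be the minima of $v'Hv$ over unit vectors in the ranges of $Q$ and $P$, resp. Set $h_T=\infty$ if $P=0$.

**(A4.3)** $\Gamma\equiv\frac23h-\delta>0$ and $h_T>\delta$.

**(A4.4)** For a filtration $\mathcal B_n$, with conditional expectation $E_n$, the variables $X_n,\lambda_n,\psi_n,B_n,\xi_{n-1}$ are $\mathcal B_n$ measurable. There are nonrandom $c>0$, $C$, $\Sigma$, $B$ such that, w.p.1,

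$$E_n\exp(v'\xi_n)\le\exp(C|v|^2)\ \text{ for all }v,\qquad cI\le E_n\xi_n\xi_n'\to\Sigma,\qquad B_n/\varepsilon_n\to B.$$

**(A4.5)** $\{\psi_n\}$ is bounded, and $[\psi^i_n-\phi^i(q(X_n))]\,q_i(X_n)=O(D_n)$ w.p.1.

**(A4.6)** (Needed only if $s\ge2$.) $\psi_n=\phi(q(X_n))$. Also, $\xi_n$ is independent of $\mathcal B_n$ and has a fixed, bounded, positive density $\pi$, with $\int\pi^2(v+d)/\pi(v)\,dv\le1+C|d|^2$ for $|d|\le1$.

**Remarks on the conditions.** Convexity is not assumed. For a strongly convex program with independent active gradients and strict complementarity, (A4.1) follows from Theorem 3.1, and (A4.3) is automatic if $\alpha<1$. Case II lets one multiplier serve all the constraints of such a program. For central differences, the bias condition holds if $\gamma\ge\alpha/6$. Nondegenerate Gaussian noise meets (A4.6).

For (2.3), $\psi_n$ is bounded, by the Schwarz inequality. Under (A4.4), $|\Delta X_n|=O(\varepsilon_n^2\sqrt{\log n})$. So the numerator and denominator are within $O(D_n)$ of $q_i(X_n)$ and $|q_i(X_n)|$. This gives (A3.3) and (A4.5), with $b^i_\pm=b^i$.

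**Theorem 4.1.** *Assume (A4.1) to (A4.5), and (A4.6) if $s\ge2$. Then, w.p.1,*

$$\limsup_n|X_n-\theta|/\chi_n<\infty,\qquad\limsup_n|\lambda_n-\bar\lambda|^2/\chi_n<\infty.$$

*If $\alpha<1$, both upper limits are positive w.p.1.*

When $s=1$, we scale $q$ so that $\nu\equiv Q$ is a unit vector. This multiplies $\lambda_n$ and $b_\pm$ by the old $|Q|$ and leaves $X_n$ unchanged. Let $\rho(y)=\phi(y)'y$, $\sigma^2=\nu'\Sigma\nu$, $\kappa^2=b_+b_-\sigma^2$, and

$$U_n=\frac{P(X_n-\theta)}{\varepsilon_n},\quad Y_n=\frac{q(X_n)}{\varepsilon_n},\quad V_n=\frac{\lambda_n-\bar\lambda}{\sqrt{\varepsilon_n}},\quad R_n=\rho(Y_n)+\tfrac12V_n^2.$$

Let $(R^N(t),U^N(t))=(R_j,U_j)$ when $t_j\le t_N+t<t_{j+1}$.

**Theorem 4.2.** *Assume (A4.1) to (A4.5), with $s=1$ (Case I or II).*

*(i) $(R^N,U^N)$ converges weakly to the stationary solution, with $R\ge 0$, of*

$$d(R^2)=(\tfrac32\kappa^2-2\Gamma R^2)\,dt+2\kappa R\,dW_0, \tag{4.1}$$

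$$dU=-\Big[(PHP-\delta I)U+\tfrac23\Big(\frac1{b_+}-\frac1{b_-}\Big)PH\nu\,R+PB\Big]dt+P\Sigma^{1/2}dW, \tag{4.2}$$

*where $W_0$ and $W$ are independent standard Wiener processes.*

*(ii) $(U_n,Y_n,V_n)$ converges in distribution, and $(X_n-\theta)/\varepsilon_n=U_n+Y_n\nu+o(1)$. In the limit, $(Y,V)$ is independent of $U$ given $R$, and has the density*

$$\text{const}\cdot\exp\Big[-\frac{\Gamma}{\kappa^2}\big(\rho(Y)+\tfrac12V^2\big)^2\Big]. \tag{4.3}$$

*(iii) $\ \Pr\{q(X_n)\le0\}\to b_+/(b_++b_-)$.*

**Theorem 4.3.** *Assume in addition that $b_+=b_-$, that $(2+2\gamma)/3<\alpha<1$, and that $c_nn^{-1/2}\sum_{j\le n}B_j$ tends in probability to a constant $\bar B$. Let $\hat X_n,\hat\lambda_n$ be the arithmetic means of the first $n$ iterates. Then $c_n\sqrt n\,(\hat X_n-\theta,\hat\lambda_n-\bar\lambda)$ converges in distribution to the solution $(x,\mu)$ of*

$$Hx+\nu\mu=-P_0(\bar B+\zeta),\qquad Px=x,\qquad\zeta\sim N(0,\Sigma/(1+2\gamma)).$$

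**Remarks.** The limit in (iii) does not depend on $f$, $q$ or the noise. That the long run *fraction* of feasible iterates has this limit under (2.2) is a telescoping identity, as in [11]. Statement (iii) concerns the single iterate $X_n$.

For $\alpha=1$, the rate theorem for the linear rule [1, Part II, Theorem 9.1] requires the eigenvalues of $\begin{pmatrix}H&Q\\-bQ'&0\end{pmatrix}$ to have real parts above $\delta$. If $H=hI$, then $2s$ of them sum to $sh$, so this requires $h/2>\delta$ for every constant multiplier gain $b$. The sign rule requires only $2h/3>\delta$.

With central differences and the exponents $\alpha=\frac56$, $\gamma=\frac16$ of [1], a single multiplier oscillates with amplitude of order $n^{-1/8}$. Such a decay would be hard to see in a simulation. Its arithmetic mean converges at the rate $n^{-1/3}$.

For unbiased gradients and $\frac23<\alpha<1$, Theorem 4.3 gives $\sqrt n(\hat X_n-\theta)$ the limit covariance $(PHP)^+\Sigma(PHP)^+$, where $+$ denotes the pseudo inverse. This is the optimal covariance of [5], [6].

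## 5. The Local Equations

The symbols $O$ and $o$ hold w.p.1, uniformly over windows, as $m\to\infty$. Constants may depend on the sample path, except in estimates of probabilities. Without subscripts, $\varepsilon,\chi,D$ are taken at $m$. On a window, $n=O(m)$, and $a_j,\varepsilon_j$ are comparable to $a_m,\varepsilon$.

Let $w_n=\varepsilon_n\sqrt{a_n}\,\xi_n$ and $\mu_n=\lambda_n-\bar\lambda$. Since $a_n=O(\varepsilon_n^2)$ and $|\xi_n|=O(\sqrt{\log n})$,

$$|\Delta X_n|=O(\varepsilon_n^2\sqrt{\log n}),\qquad|\Delta X_n|^2=O(a_n\varepsilon_n^2\log n). \tag{5.1}$$

**Lemma 5.1.** *Let $\zeta^k_j$, $k\ge1$, be uniformly bounded $\mathcal B_j$ measurable vectors. Uniformly in $k\le m$,*

$$\sum(\zeta^k_j)'w_j=O\Big(\chi\big(a_m+\sum a_j|\zeta_j^k|^2\big)^{1/2}\Big).$$

**Proof.** Take a dyadic $d\ge a_m$ and a large $K$. By the exponential supermartingale inequality, the event that $\sum a_j|\zeta^k_j|^2\le d$ while the noise sum exceeds $K\chi\sqrt d$ in modulus has probability at most $m^{-5}$. There are $O(m^2\log m)$ relevant triples $(k,n,d)$. Apply the Borel–Cantelli lemma. Q.E.D.

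**A common form for the two cases.** For large $n$ the truncations do not act, and there are coordinates $x_n$ in the range of $P_0$ such that

$$\Delta x_n=-a_n[g(x_n,\mu_n)+B_n+O(D_n)]-w_n,\qquad y_n=\bar q(x_n), \tag{5.2}$$

$$\Delta\mu_n=a_n\psi_n,\qquad|\psi^i_n-\phi^i_n|\le C\min(1,D_n/|y^i_n|),\qquad\phi_n\equiv\phi(y_n). \tag{5.3}$$

Here $g=Q\mu+Hx+O(|x|^2+|x||\mu|)$ is $C^1$, and $\bar q=Q'x+O(|x|^2)$ is $C^2$. Moreover, $X_n-\theta=x_n+O(|x_n|^2+D_n)$ and $q(X_n)=y_n+O(D_n)$.

In Case I, take $x_n=X_n-\theta$. No $O(D_n)$ terms are needed.

In Case II, let $\Pi$ be the nearest point map onto $\mathcal M$, which is $C^2$ near $\theta$. Write $X_n-\Pi X_n=d_n\mathbf n_n$ with $|\mathbf n_n|=1$ and $d_n\ge 0$. For unit vectors $\mathbf n$ with $P_0\mathbf n=0$, the numbers $\mathbf n'q_x^{(l)}(\theta)$ are not all equal. Since the $\bar\lambda^{(l)}$ are positive,

$$\mathbf n'f_x(\theta)+\bar\lambda\max_l\mathbf n'q^{(l)}_x(\theta)\ge3c>0.$$

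A maximizing piece at $X_n$ attains this maximum, for $\mathbf n=\mathbf n_n$, within $o(1)$. The distance to $\mathcal M$ has Hessian $O(1/d_n)$. So, by (5.1), $\Delta d_n\le-2ca_n-\mathbf n_n'w_n$ whenever $d_n\ge D_n$ and $n$ is large. Over a window on which $d_j\ge D_j$, the increment of $d_j$ is at most

$$-2ct+C\chi\sqrt t\le-ct+C\chi^2.$$

Since $d_n\to0$, such excursions eventually last less than one time unit, and $d_n=O(D_n)$.

Now let $x_n=P_0(\Pi X_n-\theta)$. On $\mathcal M$, the Jacobian $\Pi_x$ is the tangential projection, and all the pieces have the same tangential gradient. Taylor's formula gives (5.2), where $g$ is $P_0$ times the gradient of $L^0+\mu q$ on $\mathcal M$, and $\bar q$ is $q$ on $\mathcal M$. The terms $B_n,w_n$ acquire the factor $P_0\Pi_x(X_n)=P_0+O(|X_n-\theta|)$. We absorb it in the notation, and (A4.4) persists on the range of $P_0$. Finally, (5.3) follows from (A4.5).

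In both cases, at the finitely many $n$ with $X_n$ outside a small neighborhood of $\theta$, set $x_n=0$ and use the factor $P_0$. Then $Q_n=\bar q_x(x_n)$ is uniformly bounded and uniformly of full rank.

**The energy.** Let $G=Q'Q$, $u_n=Px_n$, $\omega_n=Q_n'w_n$, and

$$z_n=|x_n|+|\mu_n|^2+\varepsilon_n,\qquad e_n=\tfrac12\mu_n'G\mu_n+\rho(y_n),\qquad\ell_n=\Delta\rho(y_n)-\phi_n'\Delta y_n.$$

Then $z_n$ is comparable to $e_n+|u_n|+\varepsilon_n$. Since $\rho$ is convex, $\ell_n\ge0$. Also, $\ell_n=0$ unless $\phi_{n+1}\ne\phi_n$, in which case we call $n+1$ a *switch*. From (5.2),

$$\Delta y_n=-a_n[v_n+Q_n'B_n+O(D_n)]-\omega_n,\qquad v_n\equiv Q_n'g(x_n,\mu_n)=G\mu_n+Q'Hx_n+O(z_n^{3/2}). \tag{5.4}$$

The next lemma controls the difference between $\psi_n$ and $\phi_n$.

**Lemma 5.2.** *On a window of length $t$, for each $i$,*

$$\sum a_j(|v^i_j|+\varepsilon^{2/3})\,|\psi^i_j-\phi^i_j|=O\big((t+\varepsilon^{2/3})\,\varepsilon^{4/3}\log^4m\big).$$

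**Proof.** Drop $i$. We may assume $t\le\varepsilon^{2/3}$. Then $v_j=v_m+O(\varepsilon^{2/3})$ on the window, by (5.2), (5.3) and Lemma 5.1. Let $\bar v=|v_m|+\varepsilon^{2/3}$. We claim that, for dyadic $d\in[D,1]$,

$$\sum a_jI\{|y_j|\le d\}=O(d\log m/\bar v). \tag{5.5}$$

Multiplying by $\bar vD/d$ and summing over the $O(\log m)$ values of $d$ then gives the lemma.

Let $\tau$ be the time from the first visit to $[-d,d]$ to the step after the last one. If $|v_m|$ exceeds a large multiple of $\varepsilon^{2/3}$, the drift has a fixed sign, and $c\bar v\tau\le3d+C\chi\sqrt\tau$. Otherwise $\tau\le\varepsilon^{2/3}=O(\varepsilon^2/\bar v^2)$. In either case $\tau=O(d/\bar v+\chi^2/\bar v^2)$. This proves (5.5) if $d\ge\varepsilon^2/\bar v$.

For smaller $d$, let $F(0)=F_y(0)=0$ and $F_{yy}=I_{[-2d,2d]}$. The steps are $o(d)$. Over the stretch of length $\tau$, Lemma 5.1 gives

$$\tfrac12\sum I\{|y_j|\le d\}(\Delta y_j)^2\le\sum[\Delta F(y_j)-F_y(y_j)\Delta y_j]=O\big(d(d+\bar v\tau+\chi\sqrt\tau)\big)=O(d\chi^2/\bar v).$$

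By (A4.4), $|\omega_j|\ge c\varepsilon\sqrt{a_j}$ with conditional probability at least $c$. By an exponential supermartingale and the Borel–Cantelli lemma, this happens in at least $c'k-O(\log m)$ of the $k$ visits. The drift step is $o(\varepsilon\sqrt{a_j})$. So the left side is at least a constant times

$$\varepsilon^2\Big[\sum a_jI\{|y_j|\le d\}-O(a_m\log m)\Big],$$

and (5.5) follows. Q.E.D.

Let $\bar z=\max_{m\le j\le n}z_j$. Write $\approx$ between two sequences if their window sums differ by $O(\bar z^{5/4})$. We have

$$\Delta(x_j\mu_j')=a_j(x_j\psi_j'-Q\mu_j\mu_j')-w_j\mu_{j+1}'+O(a_jz_j^{3/2}),$$

and $\mu_{j+1}$ is $\mathcal B_j$ measurable. The left side telescopes. So the two lemmas give $a_jx_j\phi_j'\approx a_jQ\mu_j\mu_j'$. Taking traces against $Q'$ and $Q'H$,

$$a_j\rho(y_j)\approx a_j\mu_j'G\mu_j\approx\tfrac23a_je_j,\qquad a_j\phi_j'Q'Hx_j\approx a_j\mu_j'Q'HQ\mu_j. \tag{5.6}$$

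Next, (5.3) and (5.4) give

$$\Delta e_j=a_j(\psi_j-\phi_j)'G\mu_j-a_j\phi_j'Q'(Hx_j+B_j)-\phi_j'\omega_j+\ell_j+O(a_jz_j^{3/2}). \tag{5.7}$$

Since $G\mu_j=v_j+O(z_j)$, Lemma 5.2 shows that the absolute value of the first term is $\approx0$. Hence

$$\Delta e_j\approx-a_j\mu_j'Q'HQ\mu_j-a_j\phi_j'Q'B_j-\phi_j'\omega_j+\ell_j. \tag{5.8}$$

Finally, (5.2) gives

$$\Delta u_j\approx-a_jP(Hu_j+HQG^{-1}y_j+B_j)-Pw_j. \tag{5.9}$$

## 6. Proof of Theorem 4.1

The main task is to prove that

$$\sum\ell_j=O(\chi+\bar z^{5/4}). \tag{6.1}$$

**1°. One crossing, $s=1$.** Let $p$ be a switch in the window, with $|\mu_p|\ge\bar z^{5/8}$. Let $\tau_p=K\chi^2/\mu_p^2$, with $K$ large. Then $a_m=o(\tau_p)$ and $\tau_p=o(|\mu_p|)$.

While $t_j-t_p\le c|\mu_p|$, the bracket in (5.4) lies between $\mu_p/2$ and $2\mu_p$. The accumulated noise is $O(\chi\sqrt{t_j-t_p})$, and $|y_p|\le|\Delta y_{p-1}|=o(|\mu_p|\tau_p)$. So, within the window,

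$$y_j\text{ has the sign of }-\mu_p\quad\text{for }\ \tau_p/2\le t_j-t_p\le c|\mu_p|. \tag{6.2}$$

Summing the definition of $\ell_j$, we see that the switches from time $t_p$ to $t_p+c|\mu_p|$ contribute to $\sum\ell_j$ at most

$$O(|\mu_p|\tau_p+\chi\sqrt{\tau_p})=O(\chi^2/|\mu_p|). \tag{6.3}$$

**2°. Proof of (6.1) for $s=1$.** Call a switch slow if $\mu_p^2<\chi+\bar z^{5/4}$. After the last slow switch (or throughout, if there is none), the switches form groups that start at least $c\sqrt\chi$ apart. By (6.3) they contribute $O(\chi)$ in all.

If $p$ is the last slow switch, then $e_p=O(\chi+\bar z^{5/4})$. By (5.8), for $m\le k<p$,

$$e_k+\sum_{j=k}^{p-1}\ell_j\le C\sum_{j=k}^{p-1}a_je_j+O(\chi+\bar z^{5/4}).$$

Gronwall's inequality, run backward from $p$, bounds the $e_k$, and then the remaining sum, by $O(\chi+\bar z^{5/4})$.

**3°. Proof of (6.1) under (A4.6).** With several constraints, one boundary may be crossed slowly although the energy is high. We use the near conservation of volume instead of following the crossings.

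By convexity, $\ell_j\le(\phi_{j+1}-\phi_j)'\Delta y_j$. Insert (5.4). On summing by parts, the terms in $v_j$ contribute $O(a_m+\max|\Delta v_j|)=O(\varepsilon)$. The other drift terms contribute $O(\varepsilon)$, and so does a replacement of $Q_j$ by $Q_{j+1}$. With $\zeta(x)=\bar q_x(x)\phi(\bar q(x))$, we get

$$\sum\ell_j\le\sum\zeta(x_j)'w_j-\sum\zeta(x_{j+1})'w_j+O(\varepsilon).$$

The first sum is $O(\chi)$. The second anticipates the noise, and we show that it too is $O(\chi)$.

Extend $g$ and $\bar q$ from a neighborhood of $0$ to $C^1$ functions with bounded derivatives. Clip $B_j$ at length $(|B|+1)\varepsilon_j$. Run the resulting untruncated recursion from $(x_m,\mu_m)$. For large $m$ it agrees with the true one, so we work with it, conditionally on $\mathcal B_m$.

Let $\tilde\mu_j=\mu_j+\eta$, where $\eta$ is independent of everything else and uniform on $[0,\varepsilon]^s$. Then $Z_j=(x_j,\tilde\mu_j)$ has a density bounded by $m^C$ at $j=m+1$. For $j>m$,

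$$\tilde\mu_{j+1}=\tilde\mu_j+a_j\phi(\bar q(x_j)),\qquad x_{j+1}=x_j-a_jg(x_j,\tilde\mu_{j+1})-\tilde w_j. \tag{6.4}$$

Here $\tilde w_j=\varepsilon_j\sqrt{a_j}(\xi_j+d_j)$, where $d_j$ is determined by $\mathcal B_j$ and $\eta$, and $|d_j|\le C\sqrt{a_j}$. Replacing $w_j$ by $\tilde w_j$ and dropping the term $j=m$ changes our sum by $O(\varepsilon)$.

Change the measure by the factor $\prod_{m<j<n}\pi(\xi_j+d_j)/\pi(\xi_j)$. Under the new measure $\widetilde{\Pr}$, the $\tilde w_j$ have the original law of the $w_j$, and are independent of each other and of $Z_{m+1}$. By (A4.6), $d\Pr/d\widetilde{\Pr}$ has second moment at most $\prod(1+Ca_j)\le C$ under $\widetilde{\Pr}$. So $\Pr\le C\,\widetilde{\Pr}^{1/2}$ on every event.

For fixed $\tilde w_j$, the map $Z_j\mapsto Z_{j+1}$ is a shear, which preserves Lebesgue measure, followed by a diffeomorphism with Jacobian at least $1-Ca_j$. So, given all the $\tilde w_j$, the density of $Z_n$ is at most $Cm^C$. That is, the joint law of $(Z_n,\{\tilde w_j\})$ is at most $Cm^C$ times the product of Lebesgue measure and the law of $\{\tilde w_j\}$.

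Inverting (6.4) expresses $x_{j+1}$ through $Z_n,\tilde w_{j+1},\dots,\tilde w_{n-1}$. Under the product measure, with $Z_n$ fixed, $\sum_{m<j<n}\zeta(x_{j+1})'\tilde w_j$ is therefore a sub-Gaussian martingale in reversed order. Hence

$$\widetilde{\Pr}\Big\{|Z_n|\le1,\ \Big|\sum_{m<j<n}\zeta(x_{j+1})'\tilde w_j\Big|>K\chi\Big\}\le Cm^{C-cK^2}.$$

For large $K$, the square roots of these bounds are summable over all windows. This proves (6.1).

**4°. The upper bounds.** Since $\mu'Q'HQ\mu\ge h\mu'G\mu$, relations (5.6), (5.8) and (6.1) give

$$e_{j+1}\le(1-\tfrac23ha_j)e_j+F_j,\qquad\sum F_j=O(\chi+\bar z^{5/4}).$$

Fix a large $N$, and let $\eta_N=\sup_{j\ge N}z_j^{1/4}$ and $z_n^*=\max_{N\le j\le n}z_j/\chi_j$. For each $\delta_1>\delta$ we have $\chi_j\le C\chi_n\exp[\delta_1(t_n-t_j)]$ for $j\le n$. Solve the recursion, summing by parts on successive windows. By (A4.3),

$$e_n/\chi_n\le C_N+C\eta_Nz_n^*,$$

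with $C$ independent of $N$. Since $|y_j|\le Ce_j$, (5.9) gives the same bound for $|u_n|/\chi_n$. So $z_n^*\le C_N+C\eta_Nz_n^*$. Taking $N$ with $C\eta_N<\frac12$ gives $z_n=O(\chi_n)$.

**5°. The lower bounds.** Let $\alpha<1$. Divide time into consecutive windows of length at least $\frac12$. For the $k$th one, $\log m$ is comparable to $\log k$. Cut it into $J=\lfloor c_0\log k\rfloor$ nearly equal parts.

On each part, $-\sum\phi_j'\omega_j$ has conditional mean zero, variance at least $c\varepsilon^2/J$ and fourth moment at most $C\varepsilon^4/J^2$. So it exceeds $c'\varepsilon/\sqrt J$ with conditional probability at least some $c_2>0$. For small $c_0$, $c_2^J\ge1/k$. By the conditional Borel–Cantelli lemma, $-\sum\phi_j'\omega_j\ge c\chi$ on infinitely many windows. Then (5.8) and $\ell_j\ge0$ give $\limsup e_n/\chi_n>0$.

Suppose that $|\mu_n|^2=o(\chi_n)$. Then some $|y^i_m|\ge c\chi$ infinitely often. During the next $\sqrt\chi$ time units, $y^i$ moves by $o(\chi)$, by (5.4). So $\mu^i$ moves by at least $c\sqrt\chi$, a contradiction.

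Suppose that $|x_n|=o(\chi_n)$. Then $|\mu_m|\ge c\sqrt\chi$ infinitely often. By (5.2), during the next $c'\sqrt\chi$ time units, with $c'$ small, $x$ moves by at least $c''\chi$. This is again a contradiction. Q.E.D.

## 7. Proof of Theorem 4.2

Now $z_n=O(\chi_n)$ and $\sum\ell_j=O(\chi)$. We may redefine $U_n,Y_n,R_n$ as $u_n,y_n,e_n$ divided by $\varepsilon_n$, since this changes them by $o(1)$.

**1°. Equations for $R_n$ and $U_n$.** Let $\Delta S_j=-\phi_j\omega_j/\varepsilon_j$ and $\Delta\Lambda_j=\ell_j/\varepsilon_j$. By (5.3), Lemma 5.2 and (2.2),

$$\sum a_j\phi_j=O(\sqrt\chi),\qquad\phi_j^2=b_+b_-+(b_+-b_-)\phi_j. \tag{7.1}$$

Since $\varepsilon_j/\varepsilon_{j+1}=1+(\delta+O(j^{-c}))a_j$, relations (5.6), (5.8) and (7.1) give

$$R_n-R_m=-\Gamma\sum a_jR_j+(S_n-S_m)+(\Lambda_n-\Lambda_m)+o(t)+O(\varepsilon^{1/4}\log m). \tag{7.2}$$

Next,

$$\Delta(\mu_je_j-\mu_j^3/6)=a_j\phi_j\rho(y_j)+\mu_{j+1}\Delta e_j+O(a_jD_j).$$

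By (5.7), $\sum|\Delta e_j+\phi_j\omega_j|=O(\chi)$. So, using Lemma 5.1,

$$\sum a_j\big[b_+b_-y_j+(b_+-b_-)\rho(y_j)\big]=\sum a_j\phi_j\rho(y_j)=O(\chi^{3/2}). \tag{7.3}$$

Together with (5.6) and (5.9), this gives

$$U_n-U_m=-\sum a_j\Big[(PHP-\delta I)U_j+\tfrac23\Big(\frac1{b_+}-\frac1{b_-}\Big)PH\nu R_j+PB\Big]-\sum\frac{Pw_j}{\varepsilon_j}+o(1). \tag{7.4}$$

**2°. The cycles.** The system $\dot Y=-V$, $\dot V=\phi(Y)$ conserves $R$ and has the period

$$T(R)=2\sqrt{2R}\,(1/b_++1/b_-).$$

Let $\Theta$ (mod 1) be the time since the passage through $(0,\sqrt{2R})$, divided by $T(R)$. On each of the half planes $Y>0$ and $Y<0$, it is an affine function of $V/\sqrt{2R}$. Let $\Theta_n$ be its value at $(Y_n,V_n)$.

Fix $\eta>0$ and suppose that $R_m\ge\eta$. Between switches, $\Lambda$ is constant and $\mu$ moves with constant velocity, apart from the error in Lemma 5.2. So a switch $p$ occurs within time $O(\sqrt\chi)$. By (7.2), $R$ has then changed by $O(\varepsilon^{1/4}\log m)$. Also $V_p^2=2R_p+O(\varepsilon\log m)$, so (6.2) and (6.3) apply.

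Call the stretch of length $\tau=\varepsilon\log^2m$ starting at $p$ a *cluster*. At its end $y$ has the sign of $-\mu_p$. It keeps that sign until the next switch, which is not before $t_p+c|\mu_p|$ and which starts the next cluster. By then $V$ has moved at least $c'|V_p|$ toward $-V_p$, while $R$ has again changed by $O(\varepsilon^{1/4}\log m)$. So $V$ then equals $-V_p+O(\varepsilon^{1/4}\log m)$.

Thus, over any half cycle or part of one, $\Theta$ advances by $\varepsilon^{-1/2}\sum a_j/T(R_j)$, with an error $O(\varepsilon^{1/4}\log m)$.

Fix $K\ge 2$, and call a window a *block* if $\varepsilon^{1/3}\le t\le K\varepsilon^{1/3}$. A block with $R_m\ge\eta$ contains $O(\varepsilon^{-1/6})$ half cycles, and by induction $R$ changes on it by $o(1)$. By (6.3), $\Lambda$ grows on it by $O(\varepsilon^{1/3}\log m)$. So, on such a block,

$$R_j-R_m=S_j-S_m+O(\varepsilon^{1/4}\log m),\qquad\Theta_n-\Theta_m=\varepsilon^{-1/2}\sum\frac{a_j}{T(R_j)}+o(1). \tag{7.5}$$

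The number of clusters in it is $(2+o(1))\,t/(\sqrt\varepsilon\,T(R_m))$.

**3°. The energy gained at the crossings.** We show that, on blocks with $R_m\ge\eta$,

$$\Lambda_n-\Lambda_m=t\,[\kappa^2/(4R_m)+o(1)]. \tag{7.6}$$

Take a cluster with $\mu_p>0$; the other case is symmetric. The $\ell_j$ are unchanged if $\rho(y)$ is replaced by $(b_++b_-)y^+$, and $y<0$ at the end of the cluster. So, by (5.4), the cluster contributes to $\sum\ell_j$ the amount

$$(b_++b_-)\Big[\mu_p\mathcal T+\sum_{\rm cluster}I\{y_j>0\}\omega_j\Big]+O(\varepsilon^2\log^4m),\qquad\mathcal T=\sum_{\rm cluster}a_jI\{y_j>0\}.$$

The clusters start at stopping times, and their total length in the block is $O(\varepsilon^{-1/6}\tau)$. By Lemma 5.1, the sums in $\omega_j$ add up to $o(\varepsilon t)$. So do the error terms and a possible incomplete last cluster.

Within the cluster,

$$y_j=-\mu_p(t_j-t_p)-\sum_{i=p}^{j-1}\omega_i+O(\varepsilon^2\log^4m).$$

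Hence $\mathcal T^-\le\mathcal T\le\mathcal T^+$, where $\mathcal T^\pm$ is the time in the cluster during which

$$-\sum_{i=p}^{j-1}\omega_i>\mu_p(t_j-t_p)\mp\varepsilon^{7/4}.$$

Measure time in units $\varepsilon^2/\mu_p^2$ and space in units $\varepsilon^2/\mu_p$. In these units, $a_j$ and $\varepsilon^{7/4}$ tend to $0$, and $\tau\to\infty$. By the dominated convergence theorem for conditional expectations,

$$E_p\sup_{j\ge p}\big|E_j\omega_j^2/(a_j\varepsilon_j^2)-\sigma^2\big|\to0\quad\text{w.p.1}.$$

So the martingale central limit theorem applies conditionally on $\mathcal B_p$, along any sequence of such $p$. The conditional probability of the inequality defining $\mathcal T^\pm$, at scaled time $u$, is at most $Ce^{-cu}$. Therefore

$$E_p\mathcal T^\pm=\frac{\varepsilon^2}{\mu_p^2}\Big[\int_0^\infty\Pr\{\sigma W_0(u)>u\}\,du+o(1)\Big]=\frac{\varepsilon^2}{\mu_p^2}\Big[\frac{\sigma^2}2+o(1)\Big].$$

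Since $\mathcal T^\pm\le2\tau$, Azuma's inequality and the Borel–Cantelli lemma bound the sum of $\mathcal T^\pm-E_p\mathcal T^\pm$ over the first $k\le m$ clusters by $O(\tau\sqrt{k\log m})$. For $k=O(\varepsilon^{-1/6})$, this bound times $\sqrt\chi$ is $o(\varepsilon t)$.

Now $|\mu_p|=(1+o(1))\sqrt{2\varepsilon R_m}$ throughout the block. So the average contribution of a cluster to $\Lambda$ is

$$(1+o(1))(b_++b_-)\sigma^2\sqrt\varepsilon\big/\big(2\sqrt{2R_m}\big).$$

Multiplying by the number of clusters gives (7.6).

**4°. Tightness and the limit process.** Let $S_k^*$ be the oscillation of $(S_j,\sum_{i<j}w_i/\varepsilon_i)$ over $t_j\in[k,k+1]$. Then $ES_k^*\le C$. While $R\ge1$, (7.6) bounds the growth of $\Lambda$ on windows. Solve (7.2) from the last index at which $R<1$, or from a fixed large index if that is later. Then solve (7.4). This gives

$$R_n+|U_n|=O\Big(1+\sum_{k\le t_n}e^{-c(t_n-k)}S_k^*\Big).$$

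So $\{R_n,U_n\}$ is tight.

By (7.1) and the martingale invariance principle [19, Theorem 7.1.4], the shifted increments of $(S_j,-\sum_{i<j}Pw_i/\varepsilon_i)$ converge to those of $(\kappa W_0,P\Sigma^{1/2}W)$, with $W_0$ and $W$ independent.

Consider an interval of length $t$. Apart from the oscillation of $S$ and $o(1)$, (7.2) shows that $R$ can fall on it by at most $\Gamma t\max R$. By (7.6), it can rise by at most $\eta+\kappa^2t/\eta$, for each $\eta>0$. Together with (7.4), this shows that $(R^N,U^N)$ and the increments of $\Lambda$ are tight on $(-\infty,\infty)$, with continuous limits.

Any limit is nonanticipative with respect to $(W_0,W)$, and satisfies (4.2) and

$$dR=-\Gamma R\,dt+\kappa\,dW_0+d\Lambda.$$

Here $\Lambda$ is nondecreasing, and $d\Lambda=\kappa^2dt/(4R)$ where $R>0$, by (7.6). Since $R$ has quadratic variation $\kappa^2t$, it spends zero time at $0$, by the occupation formula [20, Chapter VI]. Itô's formula gives (4.1).

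As an equation for $R^2$, (4.1) has pathwise uniqueness and the comparison property [20, Chapter IX]. So two solutions with the same Wiener processes satisfy

$$E|R^2(t)-\tilde R^2(t)|=e^{-2\Gamma t}|R^2(0)-\tilde R^2(0)|.$$

Their $U$ components merge also, since $h_T>\delta$. The marginals of a limit are tight over $(-\infty,\infty)$. Letting the initial time tend to $-\infty$ shows that its law is unique and stationary. This proves (i).

The stationary law of $R^2$ in (4.1) is the gamma law with shape $3/4$ and rate $\Gamma/\kappa^2$. So $R$ has a density proportional to $\sqrt R\exp(-\Gamma R^2/\kappa^2)$.

**5°. The phase.** Let $F(R,U)$ be bounded and Lipschitz, and zero unless $\eta\le R\le1/\eta$. Given $n$, choose $m$ with $t=(K+o(1))\varepsilon^{1/3}$. Then $F(R_n,U_n)=F(R_m,U_m)+o(1)$. When $R_m\ge\eta$, expanding $1/T(R_j)$ in (7.5) gives

$$\Theta_n=\Theta_m+\frac{t}{\sqrt\varepsilon\,T(R_m)}-\frac{1}{2R_mT(R_m)}\cdot\varepsilon^{-1/2}\sum a_j(S_j-S_m)+o(1).$$

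Given $\mathcal B_m$, the factor $\varepsilon^{-1/2}\sum a_j(S_j-S_m)$ is asymptotically $N(0,\kappa^2K^3/3)$, by (7.1) and the martingale central limit theorem. Hence, for each integer $k\ne0$,

$$\limsup_n\big|E\,F(R_n,U_n)\,e^{2\pi ik\Theta_n}\big|\le\sup|F|\,\exp(-c_\eta K^3).$$

Let $K\to\infty$. In the limit, $\Theta$ is uniform and independent of $(R,U)$.

The pair $(Y,V)$ is a continuous function of $(R,\Theta)$, and $dY\,dV=T(R)\,dR\,d\Theta$, where $T(R)$ is proportional to $\sqrt R$. This gives (ii). The masses of (4.3) on $Y<0$ and $Y>0$ are in the ratio $1/b_-$ to $1/b_+$, which gives (iii). Q.E.D.

## 8. Smoothing. Proof of Theorem 4.3

With $b_+=b_-$, (7.3) reads $\sum a_jy_j=O(\chi^{3/2})$. Sum by parts on successive windows, and use $y_j=\nu'x_j+O(\chi_j^2)$. This gives

$$\frac1n\sum_{j\le n}\nu'x_j=O(\chi_n^{3/2}).$$

By (5.2),

$$Hx_j+\nu\mu_j=-\Delta x_j/a_j-B_j-w_j/a_j+O(\chi_j^{3/2}).$$

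Sum over $j\le n$ and multiply by $c_nn^{-1/2}$. Since $3\alpha>2+2\gamma$, we have $c_n\sqrt n\,\chi_n^{3/2}\to0$. This disposes of the remainders, of the normal component, and of the changes made in Case II.

A summation by parts gives $\sum_{j\le n}\Delta x_j/a_j=O(\chi_n/a_n)$, which contributes $O(\sqrt{\log n/(na_n)})=o(1)$. The bias terms tend to $-P_0\bar B$. The noise terms tend in distribution to $-P_0\zeta$, by the martingale central limit theorem. The limiting linear system has a unique solution, since $h_T>0$. Q.E.D.

## 9. Concluding Remarks

We have not obtained a limit law when two or more constraints are active and each has its own multiplier. Theorems 3.1 and 4.1 give convergence and the rates there. The fast motion is then $\ddot Y=-G\phi(Y)$, and the limit should depend on its ergodic components. We do not know whether arithmetic means remain efficient in that case.

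Observation noise on the constraints is also excluded. If such noise has a density, it smooths the sign, and the problem is of a different type.
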